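# Tight Bounds for Stochastic Probing with Increasing Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $n$ items with independent random values is to be selected after $k$ tests. A test tells whether the value of an item lies above the $c$-quantile of its current conditional distribution. Hoefer, Schewior, and Schmand showed that $k$ tests recover some constant fraction of the value attainable with $k+1$ adaptive, fully revealing probes, and they asked for tight bounds. We prove that the worst-case fraction is $c-\Theta(\log k/k)$ for every fixed $c\in(0,1)$, and that a ratio of $c-o(1)$ is attainable in polynomial time for arbitrary independent distributions. For median tests, the optimal constant $1/2$ replaces $1-\mathrm e^{-1/4}\approx0.221$ for identical distributions and an unspecified constant for general ones.

**Key words.** Stochastic Probing, Quantile Tests, Approximation Algorithms

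**MSC codes.** 68W25, 68W20, 62L15

## 1. Introduction

A decision maker who must choose among many uncertain alternatives can usually afford only a few inspections. In stochastic probing, one inspection discloses the value of an item. Hoefer, Schewior, and Schmand [7] proposed a model in which an inspection, called a *test*, returns only one bit. Further tests on the same item locate its value more precisely, much like successive questions in an interview.

Their main theorem says that replacing probes by tests costs at most a constant factor. They left open what this factor is. We determine it, together with the order of the next term.

**Example 1.1.** Let $n=k+1$, and let each item be worth $1/\varepsilon$ with a tiny probability $\varepsilon$ and $0$ otherwise. Probing all items yields about $k+1$. With median tests, we can stay with an item until a test is negative, then move on, and finally select the item at which we have arrived. Dismissing an item takes about two tests on average, so this yields about $1+k/2$. ■

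We will see that, up to lower-order terms, no instance is worse for testing than this one.

### 1.1. Testing

We use the model of [7]. Fix $c\in(0,1)$ and write $b=1-c$. Constants in asymptotic notation depend only on $c$.

Item $i\in[n]$ has value $v_i=Q_i(u_i)$. Here $Q_i$ is the quantile function of a known non-negative distribution with finite mean, and the *quantiles* $u_i$ are independent and uniform on $[0,1)$. For discrete distributions, this is the random tie-breaking of [7]. If earlier tests have confined $u_i$ to $[x,y)$, the next test on $i$ is *positive* if $u_i\ge x+c(y-x)$ and *negative* otherwise. In particular, the first $\ell$ tests are all positive exactly when $u_i\ge1-b^\ell$. A testing algorithm adaptively performs at most $k$ tests and then selects one item.

For statements about running time, distributions are discrete and explicitly given. Tests, arithmetic operations, and draws from uniform and geometric distributions take unit time.

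### 1.2. Testing versus Probing

A probing strategy adaptively reveals values and receives the largest one it has seen. It may be randomized. We may let it see the quantile of a probed item, since it can sample the quantile given the value. As in [7], the benchmark is

$$P=\mathbf E[\mathrm{ProbeOPT}_{k+1}],$$

the optimal expected value with $k+1$ probes. We assume $P>0$. No testing algorithm obtains more than $P$, because it tests or selects at most $k+1$ items. Let $\rho_k$ be the infimum, over all instances, of the optimal value with $k$ tests divided by $P$.

Example 1.1 suggests following a probing strategy while actually inspecting only a $c$-fraction of its items. There are three obstacles.

1. The number of tests spent on an item is correlated with its value, and hence with the later choices of the strategy.
2. The total number of tests fluctuates by order $\sqrt k$. Setting aside a reserve of that size is too costly for the bound we aim at.
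3. An item that improves on the best value so far has to be located precisely, and there may be many such items.

### 1.3. Contribution and Outline

Our main result is

$$\rho_k=c-\Theta\!\left(\frac{\log k}{k}\right).$$

The lower bound comes from an efficient conversion of any probing strategy into a testing algorithm. Combined with a known approximation scheme for probing, it gives the optimal constant in polynomial time. The table lists ratios with respect to $P$. In its first row, the asymptotics assume $k<n$.

| Distributions | Algorithms of [7] | Our polynomial-time algorithms | Our upper bound |
|---|---|---|---|
| identical | $1-\mathrm e^{-c(1-c)}-o(1)$ | $c-O(\log k/k)$ | $c+(1-c)/(k+1)$ |
| general | $\Omega(1)$ | $c-o(1)$ | $c-\Omega(\log k/k)$ |

For general distributions, we obtain the rate $O(\log k/k)$ in polynomial time whenever an optimal probing strategy is available, for instance when $n\le k+1$. Otherwise our $o(1)$ term decays more slowly. For small budgets, we give a ratio of $c(1-c)$ that holds for every $k$.

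We overcome the first two obstacles by padding the time spent on an item so that it becomes exactly geometric and independent of what the probing strategy is told. For the third, we observe that a run with many improvements also has a good second-best item. Its value pays for the additional tests.

**Outline.** Section 2 introduces the padding and treats identical distributions. Section 3 contains the conversion for general distributions, and Section 3.1 the matching upper bound. Section 4 gives the guarantee for every $k$. Section 5 concludes.

### 1.4. Related Work

The closest work is [7], whose Theorems 2.1 and 3.2 we improve. For median tests, tracing the constants in the proof of the latter gives a ratio below $1/2000$. We take from [7] the idea of screening an item by a run of positive tests. Hoefer and Schewior [6] study identical distributions with freely chosen thresholds. When items can be tested repeatedly, they obtain ratio $1-o(1)$ by screening and then refining the few survivors. Our algorithm in Section 2 has the same two-stage form.

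Testing is a special case of budgeted learning with martingale rewards. There, Guha and Munagala [4] obtained a ratio of essentially $1/3$, which Guha [3] recently raised to $(1-\mathrm e^{-2})/2\approx0.43$. Guha also approaches $1-1/\mathrm e$ under further assumptions, including exchangeable observations. These results compare with relaxations of the optimal policy that uses the same kind of observations. For median tests and large $k$, our ratio exceeds $0.43$, and it holds against the probing optimum.

For adaptive probing itself, Fu, Li, and Xu [2] gave a PTAS, and Segev and Singla [10] an EPTAS, which we use as a black box. Bounding the number of improvements by discretizing values also appears in [2]. Running a strategy on simulated outcomes and randomly thinning its actions are common devices; see, e.g., [1, 5]. Section 4 uses the balanced-threshold argument known from prophet inequalities [8, 9] and from [4].

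## 2. Identical Distributions

Like the corresponding algorithm in [7], the algorithm of this section needs no knowledge of the distribution.

**Theorem 2.1.** *For identical distributions and $K=\min\{n,k+1\}\ge2$, algorithm $\mathrm{ALG}_{\mathrm{iid}}$ runs in polynomial time and satisfies*

$$\mathbf E[\mathrm{ALG}_{\mathrm{iid}}]\ge\left(c-O\!\left(\frac{\log K}{K}\right)\right)P.$$

We first develop two tools that all our algorithms use. Let $K=k+1$ and

$$L=\left\lceil\log_{1/\max\{b,c\}}(K^4/b)\right\rceil. \tag{2.1}$$

The possible results of $L$ tests on one item partition $[0,1)$ into intervals, which we call *cells*. There are $2^L=K^{O(1)}$ cells for $K\ge2$. Each has length at most $b/K^4$, and the topmost has length $b^L$. We call a random variable $G$ *geometric* if $\mathbf{Pr}[G=g]=cb^{g-1}$ for $g\ge1$.

**Examinations.** To *examine* an untested item $i$ at *depth* $\ell\in\{0,\dots,L\}$, test it until a test is negative or $\ell$ tests have been positive. Then produce a *report* $\hat u_i$ and a *gap* $G$, using fresh randomness.

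- If test number $T\le\ell$ is negative, the item *fails*. Draw $\hat u_i$ uniformly from $[0,1-b^\ell)$. Draw $J\ge0$ with $\mathbf{Pr}[J=j]=(1-b^\ell)b^{\ell j}$, and set $G=T+\ell J$.
- Otherwise the item *passes*. Continue until it has received $L$ tests. Draw $\hat u_i$ uniformly from its cell, and draw a geometric $G$.

**Lemma 2.2.** *The report is uniform on $[0,1)$, the gap is geometric, and the two are independent. The item passes if and only if $\hat u_i\ge1-b^\ell$. The expected number of tests is at most $1/c+Lb^\ell$.*

*Proof.* The item fails with probability $1-b^\ell$. Given failure, the report is uniform on $[0,1-b^\ell)$ and independent of $G$. Moreover, for $1\le t\le\ell$ and $j\ge0$,

$$\mathbf{Pr}[G=t+\ell j\mid\text{fail}]=\frac{cb^{t-1}}{1-b^\ell}\,(1-b^\ell)b^{\ell j}=cb^{t+\ell j-1}.$$

Given a pass, the report is uniform on $[1-b^\ell,1)$, and $G$ is again geometric and independent of it. This proves the first two claims. The screening takes at most $1/c$ tests in expectation, and a pass adds at most $L$. ∎

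**Runs.** A *run* with budget $s\le k$ has $K$ steps, of which $s+1$ are designated in advance as *slots*, numbered $1,\dots,s+1$. In each step, a *rule* names either nothing or a new untested item together with a depth. The rule may use only earlier reports and its own randomness.

The first *active* slot has a geometric number. If slot $j$ is active, the named item is examined, and the next active slot is $j+G$, where $G$ is the gap. If nothing is named in an active slot, a fresh geometric $G$ is used. An item named in any other step is not tested and receives a fresh uniform report.

For the analysis, we let a run continue to its end regardless of the budget. An examination is *late* if it starts after the run has used more than $s-L$ tests. An algorithm that stops before the first late examination respects the budget.

**Lemma 2.3.** *Every run has the following properties.*

1. *Each new report is uniform given the past. The slots are active independently with probability $c$, and independently of the entire sequence of named items, depths, and reports.*
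2. *When active slot $j$ is reached, failed examinations have used at most $j-1$ tests.*
3. *If $C$ examinations pass, at most $L(C+2)$ examinations are late.*

*Proof.* Attach an unused, fresh geometric gap to every step that is not an active slot. By Lemma 2.2, given the past, the report and the gap of any step are independent, uniform and geometric, respectively. The rule sees neither gaps nor test results. Hence the gaps form an i.i.d. sequence that is independent of the rule's entire execution. Partial sums of independent geometric variables are the success times of independent trials with success probability $c$. This proves (1).

A failed examination uses $T\le G$ tests, and the gaps of the active slots before $j$ sum to at most $j-1$. This proves (2).

By (2), applied to the last active slot, the run uses at most $s+L+LC$ tests. Late examinations start after more than $s-L$ tests, and each uses at least one. This proves (3). ∎

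**Algorithm $\mathrm{ALG}_{\mathrm{iid}}$.** Replace $k$ by $\min\{k,n-1\}$, which does not change $P$. Let $\Lambda=\ln(1/b)/c\ge1$. We may assume $K\ge\Lambda$, since the theorem is asymptotic. Let $\ell$ be the largest integer with $b^\ell\ge\Lambda/K$. Then $0\le\ell\le L$ and $b^\ell<\Lambda/(bK)$.

Perform a run with budget $k$ in which step $i$ names item $i$ at depth $\ell$, and stop before the first late examination. Among the items that passed, select the one in the highest cell, breaking ties by index. If none passed, select any item.

*Proof of Theorem 2.1.* Let $\varphi(x)=1-(1-x)^K$, and let $f(x)$ be the probability that the selected item has quantile at least $1-x$. The algorithm's decisions do not use the reports. Hence, if the selected item passed, its quantile and its report have the same conditional distribution, and we may argue about its report.

Fix $x\le b^\ell$. By Lemma 2.3, with probability $\varphi(cx)$ some active slot has a report of at least $1-x$. The selected item then has such a report too, unless one of two events occurs.

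- A late examination has a report of at least $1-x$. Lateness is determined before the examination starts, and $\mathbf E[C]=cKb^\ell\le\Lambda/b$. So this has probability at most $xL(\Lambda/b+2)$.
- A report of at least $1-x$ shares its cell with another report. This has probability at most $K^2x\cdot b/K^4\le x$.

Therefore

$$f(x)\ge\varphi(cx)-O(Lx)\qquad\text{for }x\le b^\ell. \tag{2.2}$$

By concavity, $\varphi(cx)\ge c\varphi(x)$. In this range we also have $\varphi(x)\ge1-\mathrm e^{-Kx}\ge Kx/(1+\Lambda/b)$. Thus $f(x)\ge(c-O(L/K))\varphi(x)$.

For $x>b^\ell$, inequality (2.2) gives

$$f(x)\ge f(b^\ell)\ge1-\mathrm e^{-c\Lambda}-O(L/K)=c-O(L/K).$$

So $f(x)\ge(c-O(L/K))\varphi(x)$ for all $x\in[0,1]$. Substituting $x=\mathbf{Pr}[v_1>z]$ and integrating over $z\ge0$ proves the theorem. ∎

### 2.1. Upper Bound

The following potential argument shows that the constant $c$ is optimal. We will use it again in Section 3.1.

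**Lemma 2.4.** *Suppose each item takes one positive value, with a probability that is a power of $b$, and is $0$ otherwise. Fix $\mu>0$. Let $x_i$ be the current conditional expectation of $v_i$, and put*

$$y_i=\frac{\mu x_i}{\mathbf E[v_i]},\qquad Y=\sum_i(y_i-\mu)^+.$$

*Initially $Y=0$, and in every state a test increases $Y$ by at most $c\mu$ in expectation.*

*Proof.* If the value of the tested item is already determined, nothing changes. Otherwise all its earlier tests were positive, so $y_i\ge\mu$. The test replaces $y_i$ by $y_i/b$ with probability $b$ and by $0$ otherwise. The new term has expectation $y_i-b\mu=(y_i-\mu)+c\mu$. ∎

**Proposition 2.5.** *No algorithm guarantees a ratio above $(ck+1)/(k+1)$, even for identical distributions.*

*Proof.* Take the items of Example 1.1 with $\varepsilon$ a power of $b$, and let $\mu=1$. After $k$ tests, $\mathbf E[\max_i x_i]\le1+\mathbf E[Y]\le1+ck$. On the other hand, $P=(1-(1-\varepsilon)^{k+1})/\varepsilon$ tends to $k+1$ as $\varepsilon\to0$. ∎

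## 3. General Distributions

Throughout this section, $K=k+1\ge2$ and $L$ is given by (2.1).

**Theorem 3.1.** *Let $\pi$ be a probing strategy with at most $k+1$ probes and expected value $W$. Algorithm $\mathrm{ALG}_\pi$ uses at most $k$ tests and satisfies*

$$\mathbf E[\mathrm{ALG}_\pi]\ge cW-\frac{11L}{cb^4K}\,P.$$

*Apart from one execution of $\pi$, it takes time polynomial in $k$ and the size of the distributions. In particular, $\rho_k\ge c-O(\log k/k)$.*

Let $\bar v_i(u)$ be the expectation of $v_i$ given that $u_i$ lies in the cell of $u$. This is a non-decreasing function of $u$. The following lemma says that cells are precise enough, however heavy the tails are. Its proof is in the appendix.

**Lemma 3.2.** *If a strategy with at most $K$ probes has expected value $W$ and probes the random set $S$, then*

$$W-\frac{3P}{K}\le\mathbf E\Big[\max_{i\in S}\bar v_i(u_i)\Big]\le P.$$

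We need an estimate $U$ with $P\le U\le P/(bc)$. Theorem 4.1, whose proof does not depend on this section, computes one. Define

$$\kappa=\frac{2U}{bK},\qquad\Delta=\frac{\kappa L}{b^2},\qquad w_i(u)=\Delta\left\lfloor\frac{\bar v_i(u)}{\Delta}\right\rfloor. \tag{3.1}$$

We call $w_i(\hat u_i)$ the *score* of an item with report $\hat u_i$. For a non-negative multiple $a$ of $\Delta$, let

$$q_i(a)=\mathbf{Pr}[w_i(u_i)>a],\qquad g_i(a)=\mathbf E[(w_i(u_i)-a)^+]\ge\Delta\,q_i(a).$$

Let $\ell_i(a)$ be the largest $\ell\in\{0,\dots,L\}$ with $b^\ell\ge q_i(a)$. The set $\{u:w_i(u)>a\}$ is a union of topmost cells, so $q_i(a)$ is either $0$ or at least $b^L$. Hence

$$b^{\ell_i(a)}\le q_i(a)/b\ \text{ if }q_i(a)>0,\qquad b^{\ell_i(a)}=b^L\le1/K\ \text{ otherwise}. \tag{3.2}$$

If an item examined at depth $\ell_i(a)$ has a score above $a$, then it has passed, and its report lies in its true cell.

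The algorithm has two phases. The first examines items with a large expected gain. The second follows $\pi$ in a run.

> **Algorithm 3.1.** $\mathrm{ALG}_\pi$ for General Distributions
>
> Throughout, $a$ is the largest score so far, including the scores of items that were not tested. Initially $a=0$, and the *champion* is an arbitrary item. An item whose score exceeds the current $a$ is a *record*. Whenever an examined item is a record, it becomes the champion.
>
> **Phase 1.** While at least $L$ tests remain and some untested item $i$ has $g_i(a)>\kappa$, examine $i$ at depth $\ell_i(a)$.
>
> **Phase 2.** Let $s$ be the number of remaining tests. Choose $s+1$ of the $K$ steps uniformly at random as slots, and start a run with budget $s$. In each step, let $i$ be the item that $\pi$ probes next.
> - If $i$ was examined in Phase 1, name nothing.
> - Otherwise name $i$ at depth $\ell_i(a)$.
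>
> In both cases give $\pi$ the report $\hat u_i$ as the outcome of its probe. Once $\pi$ has stopped, name nothing.
>
> Stop before the first late examination, or else after step $K$. **Return** the champion.

Let $A$ be the value of $a$ at the end of Phase 1, let $N$ be the number of tests in that phase, and let $\mathcal F$ be its history. Let $M$ be the final value of $a$ if the run is continued to its end. Let $Z$ be the score of the returned champion, with $Z=0$ if no examined item was a record.

We first show that Phase 1 is long only if it finds a good item.

**Lemma 3.3.** $\mathbf E[N]\le\dfrac{2}{c\kappa}\mathbf E[A]$.

*Proof.* Condition on the history before an examination in Phase 1. The examination increases $a$ by $g=g_i(a)>\kappa$ in expectation. By Lemma 2.2 and (3.2), its expected number of tests is at most

$$\frac1c+\frac{Lg}{b\Delta}=\frac1c+\frac{bg}{\kappa}\le\frac{2g}{c\kappa}.$$

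Sum over the examinations and take expectations. ∎

The next lemma is the core of the analysis. In its proof, the number of records enters once as a gain and once as a loss, and the two terms cancel.

**Lemma 3.4.** *Let $\alpha=c(1-N/K)$ and $\Gamma=\mathbf E[M-A\mid\mathcal F]$. Then $0\le\Gamma\le P$ and*

$$\mathbf E[Z\mid\mathcal F]\ge A+\alpha\Gamma-3\Delta.$$

*Proof.* We condition on $\mathcal F$ throughout. On the items not examined in Phase 1, $\pi$ acts as a strategy with at most $K$ probes that is fed independent uniform quantiles. The largest score among these items is at least $M-A$. Thus $\Gamma\le P$ by the upper bound of Lemma 3.2.

Since $s=k-N$, we have $\alpha=c(s+1)/K$. If $s<L$, then $\alpha\Gamma\le LP/K\le\Delta$, and the claim follows from $Z\ge A$. So assume $s\ge L$. Then Phase 1 ended because

$$g_i(A)\le\kappa\quad\text{for every untested item }i. \tag{3.3}$$

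*The complete run.* Let $R$ be the number of records in the complete run of Phase 2. Let $Z^*$ be the maximum of $A$ and the scores of the records in active slots.

By Lemma 2.3, the set of active steps is independent of the execution of $\pi$ and the reports. Each step is active with probability $\alpha$. Two given steps are both active with probability

$$c^2\,\frac{(s+1)s}{K(K-1)}\le c\alpha.$$

Now fix the execution of $\pi$ and all reports. The last record, if there is one, has score $M$ and is active with probability $\alpha$. If $R\ge2$, the preceding record has score at least $A+(R-1)\Delta$. With probability at least $\alpha-c\alpha=b\alpha$, it is active while the last record is not. Averaging gives

$$\mathbf E[Z^*]\ge A+\alpha\Gamma+b\alpha\Delta\,(\mathbf E[R]-1). \tag{3.4}$$

Outcomes with $R\le1$ are covered because $R-1\le0$ for them.

*The loss from stopping.* Let $C$ be the number of passes in the complete run. Given the past, a named item $i$ is a record with probability $q_i(a)$. Its step is active with probability $\alpha$, independently of $i$ and $a$, and in that case it passes with probability $b^{\ell_i(a)}$. Summing (3.2) over the $K$ steps yields

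$$\mathbf E[C]\le\frac{\alpha}{b}\mathbf E[R]+1.$$

Since $Z\ge A$, the difference $Z^*-Z$ is at most the sum of $(w_i(\hat u_i)-A)^+$ over all late examinations. Whether an examination is late is known before it starts. By (3.3), each such term therefore has conditional expectation at most $\kappa$. Lemma 2.3(3) and $\kappa L=b^2\Delta$ give

$$\mathbf E[Z^*-Z]\le\kappa L\,(\mathbf E[C]+2)\le b\alpha\Delta\,\mathbf E[R]+3b^2\Delta. \tag{3.5}$$

Subtract (3.5) from (3.4), and use $b\alpha+3b^2\le b(c+3b)\le3$. ∎

*Proof of Theorem 3.1.* An examination is started only when at least $L$ tests remain, so the budget is respected. The bound on the running time holds because there are $K^{O(1)}$ cells.

The execution depends on the quantiles only through their cells. Given all cells and the internal randomness, the returned item $i$ thus has expected value $\bar v_i(u_i)$. An examined record has its report in its true cell. Hence $\mathbf E[\mathrm{ALG}_\pi]\ge\mathbf E[Z]$.

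Lemma 3.4 gives

$$\mathbf E[Z\mid\mathcal F]\ge A+c\Gamma-\frac{cPN}{K}-3\Delta=c\,\mathbf E[M\mid\mathcal F]+bA-\frac{cPN}{K}-3\Delta.$$

By Lemma 3.3 and (3.1),

$$\frac{cP}{K}\mathbf E[N]\le\frac{2P}{\kappa K}\mathbf E[A]\le b\,\mathbf E[A].$$

Consequently, $\mathbf E[Z]\ge c\,\mathbf E[M]-3\Delta$.

Over both phases, each item receives at most one report, which is uniform given the past. We may therefore regard the reports as independent uniform variables drawn in advance, independently of the randomness of $\pi$. In the complete run, $\pi$ is executed on these variables, and $M$ is at least the largest score among the items it probes. Lemma 3.2 yields $\mathbf E[M]\ge W-3P/K-\Delta$. Altogether,

$$\mathbf E[\mathrm{ALG}_\pi]\ge cW-\frac{3P}{K}-4\Delta.$$

The theorem follows from $\Delta=2LU/(b^3K)\le2LP/(cb^4K)$. For the bound on $\rho_k$, let $\pi$ be optimal. ∎

To find a good strategy $\pi$ efficiently, we use the following result.

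**Theorem 3.5** (Segev and Singla [10, Theorem 1.2]). *Adaptive probing admits an EPTAS. That is, there is a function $t$ such that, for every $\varepsilon>0$, a possibly randomized strategy with $k+1$ probes and expected value at least $(1-\varepsilon)P$ can be computed and executed in time $t(\varepsilon)$ times a polynomial in the input size.*

**Corollary 3.6.** *There is a randomized polynomial-time testing algorithm with expected value at least $(c-o(1))P$ for arbitrary independent distributions. The $o(1)$ term tends to $0$ as $k\to\infty$, uniformly over all instances.*

*Proof.* Let $K'=\max\{n,\lceil3/b\rceil\}$, and let $L'$ be given by (2.1) with $K'$ in place of $K$. If $k\ge nL'$, test every item $L'$ times and select one of largest conditional expectation. Here $P=\mathbf E[\max_i v_i]$, so Lemma 3.2 with parameter $K'$ shows that we obtain at least $(1-3/K')P\ge cP$.

Otherwise $k$ is polynomial in $n$. Let $\varepsilon=\varepsilon(k)$ tend to $0$ so slowly that $t(\varepsilon)=O(k)$, and apply Theorem 3.1 to the strategy of Theorem 3.5. ∎

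### 3.1. Upper Bound

The bound of Proposition 2.5 is slightly larger than $c$, so one might hope to remove the error term in Theorem 3.1. This is impossible, and even its logarithm is necessary. In the instance below, a tester who already holds a valuable item gains nothing from items it starts during its last $\Theta(\log k)$ tests. A prober has no such loss.

**Theorem 3.7.** *We have $\rho_k\le c-\Omega(\log k/k)$ as $k\to\infty$, even for instances with only two distinct distributions.*

*Proof.* Let $k$ be sufficiently large, and set

$$r=\lfloor\log_{1/b}k\rfloor,\qquad p=b^r,\qquad\theta=\frac1{1+crp},\qquad\mu=\theta p,\qquad\varepsilon=b^k.$$

Then $1/k\le p<1/(bk)$ and $1-\theta=cr\mu$. There are $k+1$ *nugget items*, each worth $1$ with probability $p$. There are also $k+1$ *jackpot items*, each worth $\mu/\varepsilon>1$ with probability $\varepsilon$. All other realizations are $0$.

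*Probing.* Probe nugget items until one has value $1$, and then switch to jackpot items. A probe before the switch increases the maximum by $p$ in expectation. A probe after it increases the maximum by at least $(1-k\varepsilon)(\mu-\varepsilon)\ge\mu-(k+1)\varepsilon$ in expectation. The expected number of probes before the switch is $(1-(1-p)^{k+1})/p\ge(1-1/\mathrm e)/p$. Hence

$$P\ge(k+1)\mu+(1-1/\mathrm e)(1-\theta)-(k+1)^2\varepsilon\ge\mu\,(k+cr/2). \tag{3.6}$$

*Testing.* Consider any testing algorithm. We may assume that it uses all $k$ tests. In the notation of Lemma 2.4, $y_i=\theta x_i$ for nugget items and $y_i=x_i$ for jackpot items. Fix the state after $k-r$ tests, and let $x_i$ and $Y$ refer to this state. We claim that the conditional expected value of the algorithm is at most

$$Y+cr\mu+3\mu. \tag{3.7}$$

Call a nugget item *promising* if $x_i\ge\sqrt p$, and number the promising items $1,\dots,m$. Let $Y'$ be the contribution of all other items to $Y$. We reveal the values of the promising items for free, which can only help the algorithm. Let $z$ be the probability that at least one of them has value $1$.

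Suppose first that one of them has value $1$. The largest final conditional expectation is at most $1+\sum_j(x_j^{\mathrm{final}}-1)^+$, where $j$ ranges over the jackpot items. By Jensen's inequality, the expectation of the $j$-th term is at most what it would be if item $j$ received all $r$ remaining tests. That quantity is

$$b^r(x_jb^{-r}-1)^+=(x_j-p)^+\le(x_j-\mu)^+.$$

So the algorithm obtains at most $1+Y'$ in expectation.

Suppose now that all promising items have value $0$. The potential is then $Y'$, and by Lemma 2.4 its final expectation is at most $Y'+cr\mu$. Thus the selected item $I$ satisfies $\mathbf E[y_I^{\mathrm{final}}]\le Y'+cr\mu+\mu$. Moreover,

$$\mathbf E[v_I]=\mathbf E[y_I^{\mathrm{final}}]+(1-\theta)\,\mathbf{Pr}[I\text{ is a nugget item of value }1].$$

From now on, at most $r+1$ items are tested or selected. When a nugget item is first among them, it has value $1$ with conditional probability below $\sqrt p$. The last term is therefore at most $cr\mu(r+1)\sqrt p\le\mu$. So the algorithm obtains at most $Y'+(1-\theta)+2\mu$.

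Together, the two cases give an expected value of at most

$$Y'+z+(1-z)(1-\theta)+2\mu=Y'+\theta z+cr\mu+2\mu.$$

If $m\ge1$, then

$$z\le x_1+\sum_{i=2}^m x_i(1-x_1)\le\sum_{i=1}^m x_i-(m-1)p.$$

Hence $\theta z\le\mu+\sum_{i=1}^m(y_i-\mu)=\mu+Y-Y'$. This also holds for $m=0$, and (3.7) follows.

By Lemma 2.4, $\mathbf E[Y]\le c\mu(k-r)$. So every testing algorithm obtains at most $\mu(ck+3)$. With (3.6),

$$\rho_k\le\frac{ck+3}{k+cr/2}=c-\frac{c^2r/2-3}{k+cr/2}=c-\Omega\!\left(\frac{\log k}{k}\right).\qquad∎$$

## 4. Sequential Testing

In the sequential variant of [7], items must be visited in a prescribed order, and an item cannot be tested again once it has been left. Runs give a short guarantee for this variant that holds for every budget. It also supplies the estimate $U$ used in Section 3.

**Theorem 4.1.** *For all $n$ and $k$, one can compute in polynomial time a number $U\ge P$ and, for any prescribed order, a sequential testing algorithm with expected value at least $c(1-c)U$. In particular, $U\le P/(bc)$.*

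*Proof.* Replace $k$ by $\min\{k,n-1\}$, and let $K=k+1$. Let $h_i(\tau)=\mathbf E[(v_i-\tau)^+]$, and let $H(\tau)$ be the sum of the $K$ largest of these numbers. The event that a strategy probes item $i$ is independent of $v_i$, and the probabilities of these events sum to at most $K$. Hence $P\le\tau+H(\tau)$ for all $\tau\ge0$.

The function $H$ is continuous and non-increasing, so some $\tau$ satisfies $b\tau=cH(\tau)$. For explicit distributions, $H$ is piecewise linear with polynomially many pieces, and $\tau$ can be computed in polynomial time. Set $U=\tau+H(\tau)=\tau/c$.

Perform a run with budget $k$ on the $K$ items that define $H(\tau)$, in the prescribed order. Let $q_i=\mathbf{Pr}[v_i>\tau]$. If $q_i=0$, name nothing in the step of item $i$. Otherwise name $i$ at the largest depth $\ell_i$ with $b^{\ell_i}\ge q_i$. Lemma 2.3 does not depend on the particular choice (2.1), so we may take $L\ge1$ to be at least as large as all these depths.

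Select an item as soon as it passes. If a test is needed and none remains, select the current item. If the run ends without a selection, select any item.

By Lemma 2.3(2), the algorithm reaches the first item that passes in the complete run. It then selects this item, whether or not the tests run out. Let $z$ be the probability that the complete run contains a pass. Let $r_i$ be the probability that the slot of $i$ is active and no earlier examination passes. This event is independent of $u_i$, and Lemma 2.3(1) gives $r_i\ge c(1-z)$. Summing over the named items, $z=\sum_ir_ib^{\ell_i}\le\sum_ir_iq_i/b$. An examined item with $v_i>\tau$ passes, so the expected value is at least

$$\sum_ir_i\big(\tau q_i+h_i(\tau)\big)\ge zb\tau+(1-z)cH(\tau)=b\tau=bcU.$$

No testing algorithm obtains more than $P$, so $bcU\le P$. ∎

## 5. Conclusion

In the worst case, $k$ tests for the $c$-quantile recover a fraction $c-\Theta(\log k/k)$ of the value of $k+1$ probes, and the constant $c$ is attainable in polynomial time. We do not know whether the sharp error term is also attainable in polynomial time for all instances. It also remains to determine the second-order term for identical distributions, and the optimal constant when the order of the items is prescribed.

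## Appendix A. Proof of Lemma 3.2

*Upper bound.* Modify the strategy so that it looks only at the cell of each probed item and continues with a fresh uniform sample from that cell. This does not change the joint distribution of the probed items and their cells. Let the modified strategy select the probed item with largest $\bar v_i(u_i)$. Conditioning on all cells and its internal randomness shows that the selected item has expected value $\mathbf E[\max_{i\in S}\bar v_i(u_i)]$. This is at most $P$.

*Lower bound.* Let $\beta$ be the largest power of $b$ with $\beta\le K^{-2}$. Then $\beta>b/K^2\ge b^L$, so $[1-\beta,1)$ is a union of cells. For every item, $\beta\,Q_i(1-\beta)\le\mathbf E[v_i]\le P$. On a cell $[x,y)$ below $1-\beta$, we have $|v_i-\bar v_i(u_i)|\le Q_i(y)-Q_i(x)$. These differences telescope, and each cell has length at most $b/K^4$. Hence

$$\mathbf E\big[|v_i-\bar v_i(u_i)|\,\mathbf 1_{\{u_i<1-\beta\}}\big]\le\frac b{K^4}\,Q_i(1-\beta)\le\frac P{K^2}. \tag{A.1}$$

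Write $u_{(t)}$, $v_{(t)}$, and $\bar v_{(t)}$ for the quantile, value, and cell mean of the item probed in step $t$. Let $T$ be the first step with $u_{(t)}\ge1-\beta$, and $T=\infty$ if there is none. Sums and maxima range over the executed steps, and empty maxima are $0$. For every outcome,

$$\max_tv_{(t)}-\max_t\bar v_{(t)}\le\sum_t|v_{(t)}-\bar v_{(t)}|\,\mathbf 1_{\{u_{(t)}<1-\beta\}}+\sum_t\mathbf 1_{\{T=t\}}\Big(v_{(t)}-\bar v_{(t)}+\max_{j<t}v_{(j)}+\max_{j>t}v_{(j)}\Big).$$

By (A.1), the first sum has expectation at most $P/K$. For fixed $t$, we bound the three parts of the second sum.

- The event $\{T=t\}$ is determined by the history before step $t$ and the cell of $u_{(t)}$. So $v_{(t)}-\bar v_{(t)}$ contributes $0$ in expectation.
- Given the history before step $t$, the event $\{T=t\}$ has probability at most $\beta$. So the earlier maximum contributes at most $\beta P$.
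- Given the history through step $t$, the remaining steps form a probing strategy on unprobed items. So the later maximum contributes at most $\mathbf{Pr}[T=t]\cdot P\le\beta P$.

The total is at most $P/K+2K\beta P\le3P/K$. ∎
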